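# An extremal types theorem for smallest enclosing balls of spherically symmetric samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n$ be the radius of the smallest ball that contains $n$ independent points from a spherically symmetric distribution on $\mathbb R^d$, where $d\ge2$ is fixed. Henze and Klatt found limit laws for $R_n$ under Gumbel, Fréchet and Weibull conditions on the radial distribution. We show that there is no further regime. An affine normalization of $R_n$ has a nondegenerate limit law if and only if the same normalization of the largest norm has one. No regularity of the radial distribution is assumed. The corresponding statement for the diameter is false: there are smooth perturbations of the normal density, with arbitrarily small relative error, that preserve the Gumbel limit of the diameter while $R_n$ has no nondegenerate limit law.

## 1. Introduction

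Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$, $d\ge2$, with a spherically symmetric distribution. Thus $X\overset{\mathcal D}=\rho U$, where $\rho\ge0$ is independent of $U$, and $U$ has the uniform distribution $\sigma$ on $\mathbb S^{d-1}$. The law of $\rho$ is arbitrary and may have atoms. Write

$$R_n=\inf_{x\in\mathbb R^d}\max_{i\le n}\|X_i-x\|,\qquad M_n=\max_{i\le n}\|X_i\|,\qquad D_n=\max_{i,j\le n}\|X_i-X_j\|$$

for the enclosing radius, the largest norm and the diameter.

Daniels [2] computed the distribution of $R_n$ for planar normal samples. For absolutely continuous $X$, Henze and Klatt [6] proved that $R_n$, suitably normalized, converges to a functional of a Poisson process in three situations:

- $\rho$ lies in the Gumbel max-domain of attraction;
- $\rho$ has a regularly varying tail of negative index;
- $\rho\le1$ and $\mathbb P(\rho>1-s)\sim Cs^\alpha$ as $s\downarrow0$, for some $C,\alpha>0$.

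Within these regimes, Henze [5] added joint convergence of radius and centre. Both papers start from a condition on the radial tail. We ask how far such conditions can be weakened, and whether other radial distributions produce other limit laws.

Our main result, Theorem 6.1, states that for any constants $a_n\in\mathbb R$ and $b_n>0$,

$$\frac{R_n-a_n}{b_n}\ \text{ has a nondegenerate limit law}\iff\frac{M_n-a_n}{b_n}\ \text{ has a nondegenerate limit law}.$$

Hence, under spherical symmetry, the hypotheses of [6] can be relaxed in only two ways apart from rescaling. Absolute continuity can be dropped, and a slowly varying factor can be admitted in the Weibull case. The substance of the theorem is the implication from left to right, which to our knowledge is new. For $d=1$, where $2R_n$ is the sample range, the converse problem was studied by de Haan [3].

The classical theory of maxima rests on the identity $\mathbb P(M_{kn}\le t)=\mathbb P(M_n\le t)^k$, which fails for $R_n$. Moreover, $R_n$ mixes many extreme norms, so oscillations of the radial tail might be averaged out. For the diameter, whose Gumbel limit was obtained in [9] and [7], this does happen (Theorem 7.1).

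The paper is arranged as follows. Section 2 identifies the subsequential limits of $R_n$. Section 3 shows that the lower tail of any limit law is governed by a max-stable distribution. In most cases convexity then determines the radial tail (Section 4). The exception is the Weibull case with index $\alpha<1$, where the most likely way to cover the sample by an unusually small ball uses a centre away from the origin. Section 5 settles this case by studying nearly degenerate supporting simplices. Section 6 contains the main theorem, Section 7 the example, and Section 8 some open problems.

We use two classical facts; see [11, Section 0.3]. The first is the *convergence of types*. Let $F_n$ be distribution functions and $A_n,A_n'$ increasing affine maps. If $F_n\circ A_n\to G$ and $F_n\circ A_n'\to G'$ weakly, with nondegenerate limits, then $A_n^{-1}\circ A_n'$ converges to an increasing affine map $A$, and $G'=G\circ A$.

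The second concerns a nondegenerate distribution function $G$. It is a limit law of normalized maxima if and only if $G^k$ is of the same type as $G$ for all $k\in\mathbb N$. This holds if and only if $G=\mathrm e^{-g}$, where, on the interior $(t_-,t_+)$ of the support,

$$g(t)=\begin{cases}c\,\mathrm e^{-t/b},& t_-=-\infty,\ t_+=\infty\quad\text{(Gumbel)},\\ c\,(t-t_-)^{-\alpha},& t_-\in\mathbb R,\ t_+=\infty\quad\text{(Fréchet)},\\ c\,(t_+-t)^{\alpha},& t_-=-\infty,\ t_+\in\mathbb R\quad\text{(Weibull)},\end{cases}\tag{1.1}$$

with $b,c,\alpha>0$. We call these the extreme-value distribution functions.

Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, and $U_1,U_2,\ldots$ are i.i.d. with law $\sigma$ and independent of this process. We write $\xi$ for the first coordinate of $U$. It is symmetric and has a positive density on $(-1,1)$.

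## 2. Subsequential limits

We work with quantile functions, as is customary in the study of stochastic compactness of maxima [4]. Fix $a_n\in\mathbb R$ and $b_n>0$, and put

$$Q(x)=\inf\{r\ge0:\mathbb P(\rho>r)\le x\},\qquad h_n(x)=\frac{Q(x/n)-a_n}{b_n},\qquad \kappa_n=\frac{a_n}{b_n}.$$

A sample of size $k$, ordered by decreasing norm, can be realized as $Q(\Gamma_i/\Gamma_{k+1})U_i$, $i\le k$.

For $\kappa\in\mathbb R$, $s\ge-\kappa$, $u\in\mathbb S^{d-1}$ and $z\in\mathbb R^d$, let

$$\phi_\kappa(s,u,z)=\|(\kappa+s)u-z\|-\kappa .$$

For $s\in\mathbb R$, let $\phi_\infty(s,u,z)=s-z\cdot u$, the linearization used in [6]. Then $\phi$ is jointly continuous, also at $\kappa=\infty$. It is convex and $1$-Lipschitz in $z$, and

$$s-z\cdot u\le\phi_\kappa(s,u,z)\le s+\|z\|.\tag{2.1}$$

With this notation,

$$\frac{R_k-a_n}{b_n}\overset{\mathcal D}=\inf_z\max_{i\le k}\phi_{\kappa_n}\bigl(h_n(n\Gamma_i/\Gamma_{k+1}),U_i,z\bigr).\tag{2.2}$$

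We call $(\kappa,h)$ a *limit pair* if, along some subsequence, $\kappa_n\to\kappa\in(-\infty,\infty]$ and $h_n$ converges to the nonincreasing function $h:(0,\infty)\to\mathbb R$ at each continuity point of $h$. Since $Q\ge0$, we then have $h\ge-\kappa$. For a limit pair, put $t_-=\inf h$, $t_+=\sup h$, and

$$\Phi_\lambda=\inf_z\sup_{i\ge1}\phi_\kappa\bigl(h(\Gamma_i/\lambda),U_i,z\bigr),\qquad\lambda>0.$$

Finally, let $\eta_k=\min_{\|e\|=1}\max_{i\le k}e\cdot U_i$. Then $\eta_k\uparrow1$ almost surely, and $\mathbb P(\eta_{d+1}>0)>0$.

**Lemma 2.1.** *Let $s_1\ge s_2\ge\cdots\ge-\kappa$ be a finite or infinite real sequence with at least $k$ terms. Put $F(z)=\sup_i\phi_\kappa(s_i,U_i,z)$, and let $F_k(z)$ be the maximum over $i\le k$. Then $F(0)=s_1$ and*

$$s_k+\eta_k\|z\|\le F_k(z)\le F(z)\le F_k(z)+(1-\eta_k)\|z\|.$$

*In particular, $\inf F\le s_1$, and $\inf F\ge s_k$ whenever $\eta_k>0$.*

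*Proof.* Some $i\le k$ satisfies $-z\cdot U_i\ge\eta_k\|z\|$, so (2.1) gives the first inequality. By (2.1), each term with $i>k$ is at most $s_k+\|z\|$. Together with the first inequality, this gives the last. ∎

**Lemma 2.2.**

*(a) If $(R_n-a_n)/b_n$ is tight, then every subsequence has a further subsequence that defines a limit pair.*

*(b) Along a subsequence defining a limit pair, for each $\lambda>0$,*

$$\frac{R_{\lfloor\lambda n\rfloor}-a_n}{b_n}\xrightarrow{\mathcal D}\Phi_\lambda,\qquad\frac{M_n-a_n}{b_n}\xrightarrow{\mathcal D}h(\Gamma_1).$$

*The infimum defining $\Phi_\lambda$ is almost surely finite and attained.*

*(c) For each $\lambda>0$, the support of $\Phi_\lambda$ has infimum $t_-$ and supremum $t_+$.*

*Proof.* (a) Fix $x>0$ and take $k=n$ in (2.2). By Lemma 2.1, the right-hand side is at most $h_n(x)$ on $\{n\Gamma_1/\Gamma_{n+1}>x\}$. It is at least $h_n(x)$ on $\{n\Gamma_{d+1}/\Gamma_{n+1}<x,\ \eta_{d+1}>0\}$. The probabilities of both events have positive limits, so tightness forces $h_n(x)$ to be bounded. Since $\kappa_n\ge-h_n(1)$, Helly's selection theorem gives the claim.

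(b) Take $k=\lfloor\lambda n\rfloor$ in (2.2). Almost surely, every $\Gamma_i/\lambda$ is a continuity point of $h$, and hence

$$h_n(n\Gamma_i/\Gamma_{\lfloor\lambda n\rfloor+1})\to h(\Gamma_i/\lambda)\qquad\text{for all }i.$$

The case $i=\lambda=1$ gives the assertion on $M_n$.

For fixed $j$, the maxima of the first $j$ terms in (2.2) converge locally uniformly in $z$. By Lemma 2.1 and $\eta_j\to1$, the full maxima converge locally uniformly to the supremum in the definition of $\Phi_\lambda$. Choose $j$ with $\eta_j>0$. Comparing the lower bound in Lemma 2.1 with the value at $z=0$ confines all minimizers to one ball. Therefore the infima converge, and the limiting infimum is attained.

(c) Lemma 2.1 gives $t_-\le\Phi_\lambda\le t_+$. As in (a), both $\Phi_\lambda\le h(x)$ and $\Phi_\lambda\ge h(x)$ have positive probability for every $x>0$. ∎

## 3. The lower tail of the limiting functional

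Fix a limit pair with $t_-<t_+$, and let $T(t)$ be the Lebesgue measure of $\{x:h(x)>t\}$. Then $\mathrm e^{-T}$ is the distribution function of $h(\Gamma_1)$. In particular, $T$ is right-continuous, and $0<T<\infty$ on $(t_-,t_+)$. Define

$$m(t,z)=\int_0^\infty\mathbb P\bigl(\phi_\kappa(h(x),U,z)>t\bigr)\,\mathrm dx,\qquad g(t)=\inf_zm(t,z).$$

The function $g$ is nonincreasing. By (2.1),

$$m(t,0)=T(t),\qquad m(t,z)\ge\mathbb E\,T(t+\|z\|\xi),\tag{3.1}$$

with equality if $\kappa=\infty$. Since $\mathbb P(\xi\le0)=1/2$, it follows that

$$T/2\le g\le T.\tag{3.2}$$

The function $m(t,\cdot)$ is lower semicontinuous by Fatou's lemma, and it tends to infinity with $\|z\|$ by (3.1). Thus the infimum defining $g(t)$ is attained.

The upper bound in the next lemma uses the random sampling technique of Clarkson and Shor [1].

**Lemma 3.1.** *For $t\in\mathbb R$, $\lambda>0$ and $0<p<1$,*

$$\mathrm e^{-\lambda g(t)}\le\mathbb P(\Phi_\lambda\le t)\le p^{-d}\,\mathrm e^{-(1-p)\lambda g(t)}.$$

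*Proof.* The sets $K_i=\{z:\phi_\kappa(h(\Gamma_i/\lambda),U_i,z)\le t\}$ are closed and convex. Almost surely, $\Phi_\lambda\le t$ if and only if $K=\bigcap_iK_i$ is nonempty. A fixed point $z$ belongs to $K$ with probability $\mathrm e^{-\lambda m(t,z)}$. This proves the lower bound.

Retain each index independently with probability $p$, and let $K'\supset K$ be the intersection of the retained sets. Let $z^*$ and $z'$ be the points of least norm in $K$ and $K'$, when these sets are nonempty.

Condition on a realization with $K\ne\varnothing$. We claim that $z'=z^*$ with conditional probability at least $p^d$. This is clear if $z^*=0$. Otherwise let $0<r<\|z^*\|$. The closed ball $B(0,r)$ misses $K$. By compactness and Helly's intersection theorem, it misses the intersection of at most $d$ of the sets $K_i$. These sets are all retained with probability at least $p^d$, and then $\|z'\|>r$. Letting $r\uparrow\|z^*\|$, we get $\|z'\|\ge\|z^*\|$ with probability at least $p^d$. Since $z^*\in K'$, this forces $z'=z^*$.

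Consequently,

$$p^d\,\mathbb P(\Phi_\lambda\le t)\le\mathbb P(K'\ne\varnothing,\ z'\in K_i\text{ for every discarded }i).$$

The retained and discarded points form independent Poisson processes. Given the retained points, $z'$ lies in all discarded sets with probability $\mathrm e^{-(1-p)\lambda m(t,z')}\le\mathrm e^{-(1-p)\lambda g(t)}$. ∎

From now until the end of Section 5 we assume that

$$\frac{R_n-a_n}{b_n}\xrightarrow{\mathcal D}Y,\quad\text{where }Y\text{ has a nondegenerate distribution function }H.\tag{3.3}$$

By Lemma 2.2, every limit pair satisfies $\Phi_1\overset{\mathcal D}=Y$. Hence $t_-<t_+$ are the endpoints of the support of $H$, and every $\Phi_\lambda$ is nondegenerate.

**Proposition 3.2.** *Under (3.3), the following hold for every limit pair.*

*(a) The function $\mathrm e^{-g}$ is an extreme-value distribution function.*

*(b) We have $-\log H(t)\sim g(t)$ as $t\downarrow t_-$. In particular, $g$ is the same for all limit pairs.*

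*(c) If $g$ is of Weibull form with index $\alpha$, then $t_+-\Phi_\lambda\overset{\mathcal D}=\lambda^{-1/\alpha}(t_+-Y)$ for all $\lambda>0$.*

*Proof.* (a) Along the defining subsequence, $R_{\lfloor\lambda n\rfloor}$ has the limit $\Phi_\lambda$ under one normalization and the limit $Y$ under another. By convergence of types, there are increasing affine maps $S_\lambda$ such that

$$\mathbb P(\Phi_\lambda\le t)=H(S_\lambda t).$$

Lemma 3.1 now gives, for each $k\in\mathbb N$ and $t\in\mathbb R$,

$$H^{1/j}(S_{kj}t)\to\mathrm e^{-kg(t)}\qquad(j\to\infty).$$

By (3.2), the right-continuous version $G$ of $\mathrm e^{-g}$ is a nondegenerate distribution function with endpoints $t_-$ and $t_+$. Convergence of types, applied to the distribution functions $H^{1/j}$, shows that $G^k$ is of the same type as $G$. Thus $G$ is an extreme-value distribution function. It is continuous, so it equals $\mathrm e^{-g}$.

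(b) By (a), $g(t)\to\infty$ as $t\downarrow t_-$. Since $p$ is arbitrary in Lemma 3.1, we obtain for each fixed $\lambda$

$$-\log H(S_\lambda t)\sim\lambda g(t)\qquad(t\downarrow t_-).\tag{3.4}$$

The map $S_1$ is the identity, which gives the first assertion. The endpoints of $H$ determine which line of (1.1) applies, and the asymptotics of $-\log H$ determine the constants.

(c) By Lemma 2.2(c), $S_\lambda$ fixes $t_+$. So $S_\lambda t=t_+-q(t_+-t)$ for some $q>0$. By (b), the left-hand side of (3.4) is asymptotic to $q^\alpha g(t)$. Hence $q=\lambda^{1/\alpha}$. ∎

It remains to recover $T$ from this information. So far, (3.2) determines it only up to a factor that may oscillate between $1$ and $2$.

## 4. The convex cases

**Proposition 4.1.** *Assume (3.3). If $g$ is of Gumbel form, of Fréchet form, or of Weibull form with $\alpha\ge1$, then $T=g$.*

*Proof.* In these cases $g:\mathbb R\to[0,\infty]$ is convex. Let $t\in(t_-,t_+)$, and let $z$ minimize $m(t,\cdot)$. By (3.1), (3.2) and Jensen's inequality,

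$$g(t)=m(t,z)\ge\mathbb E\,T(t+\|z\|\xi)\ge\mathbb E\,g(t+\|z\|\xi)\ge g(t).$$

Thus all these quantities are finite and equal. If $z=0$, then $T(t)=g(t)$. If $z\ne0$, then $T=g$ almost everywhere near $t$, and right-continuity gives $T(t)=g(t)$ again. Outside $(t_-,t_+)$ we have $g\in\{0,\infty\}$, and (3.2) applies. ∎

## 5. The Weibull case with index below one

Assume (3.3), and suppose that $g(t)=c(t_+-t)^\alpha$ for $t<t_+$, with $0<\alpha<1$. Since $h$ is unbounded below and $h\ge-\kappa$, we have $\kappa=\infty$.

Let $\mu$ be the image of Lebesgue measure under $x\mapsto t_+-h(x)$. Put $N(y)=T(t_+-y)$ for $y\in\mathbb R$. Then $N(y)=0$ for $y\le0$, and by (3.2),

$$cy^\alpha\le N(y)=\mu([0,y))\le2cy^\alpha,\qquad y>0.\tag{5.1}$$

The points $(t_+-h(\Gamma_i/\lambda),U_i)$ form a Poisson process $\Pi_\lambda$ with intensity $\lambda\mu\otimes\sigma$. We call their first coordinates *depths*. We have

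$$\Psi_\lambda:=t_+-\Phi_\lambda=\sup_z\inf_{(y,u)\in\Pi_\lambda}(y+z\cdot u),\qquad\Psi_\lambda\overset{\mathcal D}=\lambda^{-1/\alpha}\Psi_1.\tag{5.2}$$

The measure $\mu$ has no atoms. An atom at $0$ is excluded by (5.1). Suppose there is an atom at $y>0$. Then, with positive probability, the first $d+1$ depths equal $y$ and $\eta_{d+1}>0$, in which case $\Psi_\lambda=y$ by Lemma 2.1. So $\Psi_1$ has an atom at $\lambda^{1/\alpha}y$ for every $\lambda>0$, which is impossible. Hence $N$ is continuous.

Our aim is to show that $N$ is a multiple of $y^\alpha$. We study supporting configurations for which the value in (5.2) is very small although the maximizer is not. Typically, exactly one supporting point then has a depth of order one. The distribution of the maximizer is therefore asymptotically linear in $\mu$, up to normalization, and this relation can be inverted.

### 5.1. Supporting configurations and a scaling identity

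Let $\mathcal P$ be the set of tuples $u=(u_0,\ldots,u_d)$ of unit vectors whose convex hull contains the origin in its interior. Let $w_0,\ldots,w_d>0$ be the barycentric coordinates of the origin. Write $\Omega$ for the restriction of $\mu^{d+1}\otimes\sigma^{d+1}$ to $(0,\infty)^{d+1}\times\mathcal P$.

On this space define $t$ and $z$ as the unique solution of

$$y_i+z\cdot u_i=t,\qquad i=0,\ldots,d.\tag{5.3}$$

Then $t=\sum_iw_iy_i$. Also put

$$v=\mathbb E\,N(t+\|z\|\xi).$$

This is the $\mu\otimes\sigma$-measure of $\{(y',u'):y'+z\cdot u'<t\}$.

Formula (5.4) below is a standard application of the Mecke equation. For power-law intensities, see [5] for the supporting simplex and the joint density of value and maximizer.

**Lemma 5.1.** *For all $a,\varepsilon>0$ and Borel sets $I\subset(0,\infty)$,*

$$\Omega(t\le a\varepsilon,\ v\in a^\alpha I)=a^{\alpha(d+1)}\,\Omega(t\le\varepsilon,\ v\in I).$$

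*Proof.* Almost surely, any $d$ directions of $\Pi_\lambda$ are linearly independent, and any $d+1$ are affinely independent. Moreover, no $d+2$ points satisfy a common equation $y+z\cdot u=t$. Indeed, $d+1$ of them determine $(t,z)$, their depths are distinct so that $z\ne0$, and $z\cdot U$ has a continuous distribution.

The infimum in (5.2) is locally a minimum of finitely many affine functions of $z$. At a maximizer, the origin therefore lies in the convex hull of the active directions. By general position, exactly $d+1$ points are active, and their directions belong to $\mathcal P$.

Conversely, suppose that $d+1$ points have directions in $\mathcal P$ and that, for their solution of (5.3), no point of $\Pi_\lambda$ satisfies $y+z\cdot u<t$. Then $z$ is the unique maximizer, $t=\Psi_\lambda$, and these are the active points.

The multivariate Mecke equation [8, Theorem 4.4] thus gives

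$$\mathbb P(\Psi_\lambda\le\varepsilon)=\frac{\lambda^{d+1}}{(d+1)!}\int_{\{t\le\varepsilon\}}\mathrm e^{-\lambda v}\,\mathrm d\Omega.\tag{5.4}$$

By (5.2), $\mathbb P(\Psi_\lambda\le a\varepsilon)=\mathbb P(\Psi_{a^\alpha\lambda}\le\varepsilon)$. Hence

$$\int_{\{t\le a\varepsilon\}}\mathrm e^{-\lambda v}\,\mathrm d\Omega=a^{\alpha(d+1)}\int_{\{t\le\varepsilon\}}\mathrm e^{-\lambda a^\alpha v}\,\mathrm d\Omega<\infty$$

for all $\lambda>0$. Uniqueness of Laplace transforms completes the proof. ∎

### 5.2. Negligible configurations

**Lemma 5.2.** *For each $r_1>0$ there is a constant $C=C(d,\alpha,c,r_1)$ such that, for all $\varepsilon,x>0$ and $L\ge0$,*

$$\Omega\Bigl(t\le\varepsilon,\ \|z\|\ge r_1,\ y_0=\max_iy_i\le x,\ y_1\ge L\varepsilon\Bigr)\le C\varepsilon^{1+d\alpha}x^\alpha(1+L)^{\alpha-1}.$$

*Proof.* By summing over dyadic ranges, we may add the restriction $y_0>x/2$. The constant $C$ may change from line to line. For a $d\times(d+1)$ matrix $A$, put $\Delta(A)=\min_{\|e\|=1}\|A^\top e\|$. We regard $u$ as the matrix with columns $u_i$.

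On the set in question, $t=\sum_iw_iy_i$ gives $y_i\le\varepsilon/w_i$ for all $i$. Also $|z\cdot u_i|=|t-y_i|\le x$. Therefore

$$w_0\le\frac{2\varepsilon}x,\qquad w_1\le\frac2{1+L},\qquad\Delta(u)\le Cx.\tag{5.5}$$

Integrating out the depths by means of (5.1), we bound the measure of the set by

$$C\varepsilon^{(d+1)\alpha}\,\mathbb E\Bigl[\prod_{i=0}^dw_i^{-\alpha};\ u\in\mathcal P,\ (5.5)\text{ holds}\Bigr],\tag{5.6}$$

where $u$ has law $\sigma^{d+1}$.

Realize $u_i=A_i/\|A_i\|$, where $A_0,\ldots,A_d$ are the columns of a matrix $A$ with independent standard normal entries. The event that $1\le\|A_i\|\le2$ for all $i$ is independent of $u$. We may therefore restrict the expectation to this event at the cost of a constant factor. Let $\zeta$ be a unit vector spanning the kernel of $A$, with a random sign. On the restricted event, for $u\in\mathcal P$,

$$w_i=\frac{|\zeta_i|\,\|A_i\|}{\sum_j|\zeta_j|\,\|A_j\|}\ge\frac{|\zeta_i|}{2\sqrt{d+1}},\qquad\Delta(A)\le2\Delta(u).$$

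Right multiplication by an orthogonal matrix preserves both the law of $A$ and the value $\Delta(A)$. Hence $\zeta$ is uniform on $\mathbb S^d$ and independent of $\Delta(A)$. The expectation in (5.6) is thus at most

$$C\,\mathbb P(\Delta(A)\le Cx)\ \mathbb E\Bigl[\prod_{i=0}^d|\zeta_i|^{-\alpha};\ |\zeta_0|\le\frac{C\varepsilon}x,\ |\zeta_1|\le\frac C{1+L}\Bigr].$$

If $\Delta(A)\le s$, then some row of $A$ is within distance $s\sqrt d$ of the span of the other rows. For each row this distance has a $\chi_2$ distribution. So the probability is at most $Cx$.

The integrand in the last expectation is nonincreasing along rays from the origin. Replacing $\zeta$ by a uniform point of the unit ball therefore increases the expectation. Since $\alpha<1$, integration over $[-1,1]^{d+1}$ bounds it by $C(\varepsilon/x)^{1-\alpha}(1+L)^{\alpha-1}$. Inserting both bounds in (5.6) proves the lemma. ∎

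### 5.3. A ratio limit

Put

$$V(r)=\mathbb E\,N(r\xi)=\int\mathbb P(0<y/\xi\le r)\,\mu(\mathrm dy),\qquad\Lambda(\mathrm dr)=r^{-1}\,\mathrm dV(r).\tag{5.7}$$

The measure $\mu$ charges every interval $(0,r)$, and $\xi$ has a positive density on $(0,1)$. Together with (5.1), this shows that $V$ is a continuous, strictly increasing bijection of $(0,\infty)$. By a *window* we mean an interval $(r_1,r_2]$ with $0<r_1<r_2<\infty$.

We need the spherical Blaschke–Petkantschin formula of Miles [10], in the following form. Let $u_1,\ldots,u_d$ be independent with law $\sigma$. Write their affine hull as $\{x:e\cdot x=\theta\}$, with $\|e\|=1$ and $0<\theta<1$, and write

$$u_i=\theta e+\sqrt{1-\theta^2}\,f_i,$$

where the $f_i$ are unit vectors in $e^\perp$. Then $\theta$ is independent of $(e,f_1,\ldots,f_d)$ and has density $c_d(1-\theta^2)^{(d^2-2d-1)/2}$, where $c_d>0$. Given $e$, the tuple $(f_1,\ldots,f_d)$ has a density proportional to the $(d-1)$-volume of its convex hull, with respect to the product of uniform measures on the unit sphere of $e^\perp$.

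Let $\omega_1,\ldots,\omega_d$ be the barycentric coordinates of the origin with respect to $f_1,\ldots,f_d$. Almost surely they are all nonzero, and with positive probability they are all positive. For $d=2$, both equal $1/2$.

**Lemma 5.3.** *For any windows $J$ and $J'$,*

$$\lim_{\varepsilon\downarrow0}\frac{\Omega(t\le\varepsilon,\ \|z\|\in J)}{\Omega(t\le\varepsilon,\ \|z\|\in J')}=\frac{\Lambda(J)}{\Lambda(J')}.$$

*Proof.* Let $J=(r_1,r_2]$. Fix $L\ge1$ and $\delta>0$, and let $\varepsilon<\min\{1,\delta/(4L)\}$. If $t\le\varepsilon$ and $\|z\|\in J$, then all depths are at most $r_2+1$, by (5.3). Put

$$E=\{u\in\mathcal P,\ t\le\varepsilon,\ \|z\|\in J,\ y_0>\delta,\ y_1,\ldots,y_d\le L\varepsilon\}.$$

Apply Lemma 5.2 to the configurations whose largest depth is at most $\delta$, and to those whose second largest depth exceeds $L\varepsilon$. By symmetry in the indices,

$$0\le\Omega(t\le\varepsilon,\ \|z\|\in J)-(d+1)\Omega(E)\le C\varepsilon^{1+d\alpha}(\delta^\alpha+L^{\alpha-1}),\tag{5.8}$$

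where $C$ does not depend on $\varepsilon$, $\delta$ or $L$.

We evaluate $\Omega(E)$ in the coordinates of Miles. Taking the inner product of $\sum_iw_iu_i=0$ with $e$ gives

$$w_0\,e\cdot u_0+(1-w_0)\theta=0.\tag{5.9}$$

On $E$ we have $w_0\le\varepsilon/\delta\le1/2$. Hence $e\cdot u_0<0$ and $\theta\le2\varepsilon/\delta$.

Fix $e,f_1,\ldots,f_d$, a depth $y_0>\delta$, and a direction $u_0$ with $e\cdot u_0<0$. Put

$$r=\frac{y_0}{-e\cdot u_0}>\delta.$$

After discarding a null set, we may assume that $r\notin\{r_1,r_2\}$ and that all $\omega_i\ne0$. The following estimates, as $\varepsilon\downarrow0$, are uniform in $y_1,\ldots,y_d\in[0,L\varepsilon]$ and $\theta\in(0,2\varepsilon/\delta]$.

The points $u_0,f_1,\ldots,f_d$ are affinely independent. So the solution of (5.3) is a smooth function of $(\theta,y_1,\ldots,y_d)$ near zero, where it equals $(t,z)=(0,re)$. Thus $z=re+O(\varepsilon)$. Multiply the $i$th equation in (5.3) by $\omega_i$ and sum over $i\ge1$. With $\bar y=\sum_{i\ge1}\omega_iy_i$, this yields

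$$t=\bar y+\theta\,z\cdot e=\bar y+\theta r+O(\varepsilon^2).$$

The barycentric coordinates of the origin with respect to $u_0,\ldots,u_d$ tend to $(0,\omega_1,\ldots,\omega_d)$. By (5.9), the one belonging to $u_0$ equals $\theta/(\theta-e\cdot u_0)>0$. For small $\varepsilon$, therefore, $u\in\mathcal P$ if and only if $\min_i\omega_i>0$.

Let $\mathbb P_\theta$ denote probability with respect to $\theta$ alone. Since $\varepsilon/r<\varepsilon/\delta$, the preceding estimates give, uniformly in $y_1,\ldots,y_d\in[0,L\varepsilon]$,

$$\varepsilon^{-1}\mathbb P_\theta(E)=\frac{c_d}r\,\mathbf 1\{r\in J\}\,\mathbf 1\{\min_i\omega_i>0\}\,(1-\bar y/\varepsilon)_++o(1).$$

The left-hand side and the main term are both bounded by a constant multiple of $1/\delta$, and both vanish for $y_0>r_2+1$. Integrate first over $y_1,\ldots,y_d$, whose range has $\mu^d$-measure $O(\varepsilon^{d\alpha})$. Dominated convergence in the remaining variables gives

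$$\Omega(E)=A_L(\varepsilon)\Lambda_\delta(J)+o(\varepsilon^{1+d\alpha}),\tag{5.10}$$

where

$$A_L(\varepsilon)=c_d\int_{[0,L\varepsilon]^d}\mathbb E\bigl[(\varepsilon-\bar y)_+;\ \min_i\omega_i>0\bigr]\,\mathrm d\mu^d,\qquad\Lambda_\delta(J)=\int_{(\delta,\infty)}\mathbb E\Bigl[\frac\xi y;\ \frac y\xi\in J\Bigr]\mu(\mathrm dy).$$

By (5.7), $\Lambda_\delta(J)\uparrow\Lambda(J)$ as $\delta\downarrow0$. Restricting the first integral to $[0,\varepsilon/2]^d$ and using (5.1), we get $A_L(\varepsilon)\ge c'\varepsilon^{1+d\alpha}$, with $c'>0$ independent of $L$ and $\varepsilon$. Combining (5.8) with (5.10) and letting $\delta\downarrow0$, we obtain

$$\limsup_{\varepsilon\downarrow0}\left|\frac{\Omega(t\le\varepsilon,\ \|z\|\in J)}{(d+1)A_L(\varepsilon)}-\Lambda(J)\right|\le CL^{\alpha-1}.$$

The same estimate holds for $J'$, with the same $A_L(\varepsilon)$. Take the quotient and let $L\to\infty$. ∎

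### 5.4. Identification of the intensity

Put

$$\gamma_{d,\alpha}=\inf_{r\ge0}\mathbb E(1+r\xi)_+^\alpha.$$

**Proposition 5.4.** *Assume (3.3). If $g$ is of Weibull form with $\alpha<1$, then $T=g/\gamma_{d,\alpha}$.*

*Proof.* On $\{t\le\varepsilon\}$ we have

$$V(\|z\|)\le v\le\mathbb E\,N(\varepsilon+\|z\|\xi_+).$$

The upper bound is nondecreasing in $\|z\|$ and tends to $V(\|z\|)$ as $\varepsilon\downarrow0$. Fix a window $J=(r_1,r_2]$ and a small $\delta>0$. For all sufficiently small $\varepsilon$ we then have, within $\{t\le\varepsilon\}$,

$$\{r_1<\|z\|\le r_2-\delta\}\subset\{v\in V(J)\}\subset\{r_1-\delta<\|z\|\le r_2\}.$$

Let $W$ be the inverse function of $V$. Since $\Lambda$ has no atoms, Lemma 5.3 gives, for any windows $I$ and $I'$,

$$\lim_{\varepsilon\downarrow0}\frac{\Omega(t\le\varepsilon,\ v\in I)}{\Omega(t\le\varepsilon,\ v\in I')}=\frac{\int_IW(s)^{-1}\,\mathrm ds}{\int_{I'}W(s)^{-1}\,\mathrm ds}.$$

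By Lemma 5.1, this limit is unchanged if $I$ and $I'$ are dilated by a common factor $a>0$. Shrinking the windows to the points $s$ and $1$, we find

$$\frac{W(as)}{W(a)}=\frac{W(s)}{W(1)},\qquad a,s>0.$$

Since $W$ is continuous, it is a multiple of a power, and so is $V$. By (5.1), the exponent of $V$ is $\alpha$. Thus, for some $c_1>0$,

$$\mathbb E\bigl[N(r\xi)-c_1(r\xi)_+^\alpha\bigr]=0,\qquad r>0.$$

Multiplying $\xi$ by an independent $\chi_d$ variable produces a standard normal variable. Hence

$$\int_0^\infty\bigl(N(y)-c_1y^\alpha\bigr)\mathrm e^{-y^2/(2r^2)}\,\mathrm dy=0,\qquad r>0.$$

Uniqueness of Laplace transforms, in the variable $y^2$, gives $N(y)=c_1y^\alpha$. Finally, equality holds in (3.1) because $\kappa=\infty$. So, for $y>0$,

$$g(t_+-y)=\inf_{r\ge0}\mathbb E\,N(y+r\xi)=\gamma_{d,\alpha}N(y)=\gamma_{d,\alpha}T(t_+-y).\qquad∎$$

## 6. The extremal types theorem

**Theorem 6.1.** *Let $X$ be spherically symmetric in $\mathbb R^d$, $d\ge2$, and let $a_n\in\mathbb R$ and $b_n>0$. The following are equivalent.*

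*(i) $(R_n-a_n)/b_n$ converges in distribution to a nondegenerate limit.*

*(ii) $(M_n-a_n)/b_n$ converges in distribution to a nondegenerate limit.*

*According as the limit in (ii) is Gumbel, Fréchet with index $\alpha$, or Weibull with index $\alpha$, the limit in (i) is, up to location and scale, the law of*

$$\inf_z\sup_i(-\log\Gamma_i-z\cdot U_i),\qquad\inf_z\sup_i\|\Gamma_i^{-1/\alpha}U_i-z\|,\qquad\text{or}\qquad\inf_z\sup_i(-\Gamma_i^{1/\alpha}-z\cdot U_i).$$

*Proof.* Assume (i). By Propositions 3.2, 4.1 and 5.4, the function $T$ is the same for all limit pairs, and $\mathrm e^{-T}$ is an extreme-value distribution function. By Lemma 2.2, every subsequence of $(M_n-a_n)/b_n$ has a further subsequence with limit law $\mathrm e^{-T}$. This proves (ii).

The remaining assertions are essentially those of [6]. We deduce them in the present generality. Assume (ii), and write the limiting distribution function as $\mathrm e^{-T}$. Then $T$ has one of the forms (1.1), and $n\mathbb P(\rho>a_n+b_nt)\to T(t)$. Passing to inverses gives $h_n\to h$, where $h(x)$ is an increasing affine image of $-\log x$, $x^{-1/\alpha}$ or $-x^{1/\alpha}$.

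In the Gumbel and Weibull cases, $h$ is unbounded below. Since $\kappa_n\ge-h_n(x)$ for every $x$, we get $\kappa_n\to\infty$. In the Fréchet case, $h(x)=t_-+bx^{-1/\alpha}$ for some $b>0$. There are then constants $c_n$ such that $M_n/c_n\xrightarrow{\mathcal D}\Gamma_1^{-1/\alpha}$ [11, Proposition 1.11], and convergence of types gives $\kappa_n\to-t_-$.

In each case the full sequence defines a limit pair. Lemma 2.2(b) gives (i), and rescaling $z$ brings $\Phi_1$ into the stated form. ∎

**Remark 6.2.** Let $H$ and $G$ be the limiting distribution functions in (i) and (ii). The proof shows that

$$\lim_{t\downarrow t_-}\frac{\log H(t)}{\log G(t)}=\begin{cases}\gamma_{d,\alpha}&\text{in the Weibull case with }\alpha<1,\\1&\text{otherwise.}\end{cases}$$

For $\alpha<1$, symmetry of $\xi$ and strict concavity give $1/2\le\gamma_{d,\alpha}<1$. Thus the restriction in Proposition 4.1 is necessary. The threshold $\alpha=1$ is the index of the uniform distribution on a ball.

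**Remark 6.3.** For a fixed spherically symmetric distribution in dimension $d\ge2$, the radius $R_n$ is never asymptotically normal. Indeed, if the support of a limit law $H$ is unbounded in both directions, then $-\log H(t)$ grows exponentially as $t\to-\infty$.

## 7. Comparison with the diameter

The following example shows that Theorem 6.1 has no counterpart for $D_n$. It also shows that the Gaussian limit theorem for $R_n$ is unstable under small relative perturbations of the density. Let $\varphi$ be the standard normal density on $\mathbb R^d$.

**Theorem 7.1.** *For $d\ge2$ and $\varepsilon>0$ there is a smooth spherically symmetric density $f$ with $\sup|f/\varphi-1|\le\varepsilon$ and the following properties.*

*(a) For samples from $f$, no affine normalization of $R_n$ has a nondegenerate limit law.*

*(b) Samples from $f$ and $\varphi$ can be coupled so that their diameters are equal with probability tending to one. In particular, the diameters have the same Gumbel limit under the same normalization.*

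*Proof.* Choose a smooth function $\psi:\mathbb R\to[0,1]$, not identically zero, with support in $[0,1]$ and $|\psi'|\le1$. For $0<\delta<1$, put

$$\tau(r)=r+\delta\sum_{k\ge2}k^{-1}\psi\bigl(k(r-k)\bigr),\qquad r\ge0.$$

This is an increasing diffeomorphism with $\tau(r)\ge r$. It is the identity outside $\mathcal I=\bigcup_{k\ge2}[k,k+1/k]$.

Let $Z_i=\|Z_i\|U_i$ be independent standard normal vectors, and set $X_i=\tau^{-1}(\|Z_i\|)U_i$. The density $f$ of $X_i$ satisfies, for $\|x\|=r$,

$$\frac{f(x)}{\varphi(x)}=\tau'(r)\Bigl(\frac{\tau(r)}r\Bigr)^{d-1}\exp\Bigl(-\frac{\tau(r)^2-r^2}2\Bigr)=1+O(\delta),$$

uniformly in $r$. Fix $\delta$ so small that the error is at most $\varepsilon$.

(a) Let $n_k=\lfloor1/\mathbb P(\|Z_1\|>k)\rfloor$. For fixed $y$ and large $k$, we have $\tau(k+y/k)=k+(y+\delta\psi(y))/k$. The tail $\mathbb P(\|Z_1\|>r)$ is asymptotic to a constant multiple of $r^{d-2}\mathrm e^{-r^2/2}$. Hence

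$$\mathbb P\bigl(k(M_{n_k}-k)\le y\bigr)\to\exp\bigl(-\mathrm e^{-y-\delta\psi(y)}\bigr).$$

This limit is nondegenerate and is not an extreme-value distribution function. By convergence of types, no normalization of $M_n$ has a nondegenerate limit law. Theorem 6.1 gives (a).

(b) Let $D_n^Z$ be the diameter of $Z_1,\ldots,Z_n$. Define $r_n$ by $n\mathbb P(\|Z_1\|>r_n)=1$, and put

$$L_n=(d-1)\log r_n-\log\log r_n,\qquad s_i=r_n(\|Z_i\|-r_n).$$

By [7, Theorem 1.1], with $a_n=r_n$ and $b_n=1/r_n$, the variable $r_n(D_n^Z-2r_n)+L_n$ converges to a shifted Gumbel law. Also $\max_{i\le n}s_i$ is tight. For large fixed $K$, the event

$$\max_{i\le n}s_i\le K,\qquad r_n(D_n^Z-2r_n)\ge-L_n-K$$

therefore has probability arbitrarily close to one for all large $n$.

On this event, a pair $(i,j)$ attaining the diameter has $s_i,s_j\in[-L_n-2K,K]$. We have

$$\|Z_i-Z_j\|^2=(\|Z_i\|+\|Z_j\|)^2-\|Z_i\|\|Z_j\|\,\|U_i+U_j\|^2,$$

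and both norms are asymptotic to $r_n$. For large $n$, the pair thus also satisfies

$$r_n^2\|U_i+U_j\|^2\le5(s_i+s_j+L_n+K).$$

On $[-L_n-2K,K]$, the density of $s_i$ at $s$ is at most $Cn^{-1}\mathrm e^{-s}$. Moreover, $\mathbb P(\|U_i+U_j\|\le x)\le Cx^{d-1}$. The set

$$B_n=\{s\in[-L_n-2K,K]:r_n+s/r_n\in\mathcal I\}$$

comes from at most one interval of $\mathcal I$, so its length is at most $2$ for large $n$. The expected number of ordered pairs that satisfy these restrictions and have $\|Z_i\|\in\mathcal I$ is therefore at most

$$Cr_n^{1-d}\int_{B_n}\int_{\mathbb R}\mathrm e^{-s-s'}(s+s'+L_n+K)_+^{(d-1)/2}\,\mathrm ds'\,\mathrm ds\le C'r_n^{1-d}\mathrm e^{L_n+K}=\frac{C'\mathrm e^K}{\log r_n}\to0.$$

Hence, with probability tending to one, neither endpoint of the Gaussian diameter is moved, and then $D_n\ge D_n^Z$. On the other hand, $X_i$ lies on the segment from $0$ to $Z_i$. So $D_n\le\max\{D_n^Z,\max_{i\le n}\|Z_i\|\}$, and this maximum equals $D_n^Z$ with probability tending to one. ∎

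## 8. Open problems and further directions

*(1) The centre.* Limit laws for the centre of the smallest enclosing ball are given in [5]. Does a nondegenerate limit law for the rescaled centre alone force $\rho$ into a max-domain of attraction? Our proof uses a lower-tail estimate for the radius, and we have no substitute for it in the case of the centre.

*(2) Rates.* The proof of Theorem 6.1 proceeds by compactness. It does not show whether a rate of convergence for $R_n$ implies a rate for $M_n$.

*(3) Non-uniform directions.* Suppose that $X=\rho U$, where $U$ is independent of $\rho$ and has a positive continuous density on the sphere. Does the equivalence in Theorem 6.1 persist? Section 4 uses $\mathbb EU=0$, and Section 5 uses rotation invariance.

## References

[1] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4 (1989), 387–421.

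[2] H. E. Daniels. The covering circle of a sample from a circular normal distribution. *Biometrika* 39 (1952), 137–143.

[3] L. de Haan. Weak limits of sample range. *J. Appl. Probab.* 11 (1974), 836–841.

[4] L. de Haan and G. Ridder. Stochastic compactness of sample extremes. *Ann. Probab.* 7 (1979), 290–303.

[5] N. Henze. Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls. arXiv:2611.23402 (2026).

[6] N. Henze and M. Klatt. Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726 (2026).

[7] S. R. Jammalamadaka and S. Janson. Asymptotic distribution of the maximum interpoint distance in a sample of random vectors with a spherically symmetric distribution. *Ann. Appl. Probab.* 25 (2015), 3571–3591.

[8] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[9] P. C. Matthews and A. L. Rukhin. Asymptotic distribution of the normal sample range. *Ann. Appl. Probab.* 3 (1993), 454–466.

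[10] R. E. Miles. Isotropic random simplices. *Adv. in Appl. Probab.* 3 (1971), 353–382.

[11] S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes.* Springer, 1987.
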